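\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tsgd}{T_{\mathrm{SGD}}}

\title{Soft Random Sampling: Sharp Thresholds for the Step Size and the Subset Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft random sampling (SRS) trains on a fresh random subset of $m$ out of $n$ samples in every epoch. We determine when it is as fast as stochastic gradient descent (SGD) on smooth non-convex objectives. First, we compute the bias that the subset induces within an epoch. Next, we show that with one pass over each subset, SRS satisfies the SGD convergence bound for all step sizes up to order $\min\{1,n/m^2\}/L$, where $L$ is the smoothness constant. Epoch-wise analyses stop at order $1/(mL)$. Finally, we construct objectives on which larger steps make SRS stall. The two bounds match up to constants for $m\le n/\log n$ and up to a logarithm for $m\le n/2$. Under bounded variance and with the best constant step size, the worst-case slowdown of SRS relative to SGD is of order $1+m^3/n^2$ in the first range. Thus SRS matches SGD at every accuracy if and only if $m=\cO(n^{2/3})$. If the noise is bounded on every subset, the threshold is $n^{3/4}$. If samples are drawn with replacement inside the subset, the slowdown is $m$ up to a logarithm.
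\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of training a neural network grows with the amount of data visited in each epoch, and a common way to reduce it is to visit only a subset. Coreset methods choose the subset so that its gradient resembles the full gradient \cite{craig,gradmatch}, but making that choice can be expensive. Soft random sampling (SRS) draws a new uniformly random subset in each epoch. It costs almost nothing and is competitive with much more elaborate rules \cite{raju,rs2,cui}.

Cui et al.\ \cite{cui} gave a convergence theorem for SRS. For subsets of size $m$ out of $n$ samples, $K$ epochs, smoothness $L$, initial gap $\Delta$, noise level $\sigma$ and step size $\alpha<1/L$, their Theorem~1 states that the empirical risk $\cL$ satisfies
\begin{equation}
\frac1K\sum_{k=1}^K\E\|\nabla\cL(w_k)\|^2\le\frac{2m\Delta}{\alpha K}+\alpha mL\Big(1+\frac mn\Big)\sigma^2 .
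\label{eqn:cui}
\end{equation}
The resulting rate $\cO(1/\sqrt K)$ has the same exponent as that of SGD. The cost in gradient evaluations is quite different. Put $Q=L\Delta/\epsilon^2$. To bring the mean squared gradient norm down to $\epsilon^2$, SGD needs order
\begin{equation}
\Tsgd=Q\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)
\end{equation}
evaluations \cite{ghadimi,drori}, whereas Eq.~\ref{eqn:cui} asks for order $Q(m^2+m^3\sigma^2/\epsilon^2)$. Moreover, the proof of Eq.~\ref{eqn:cui} treats the subset gradient as conditionally unbiased throughout an epoch. This is valid only at the first step, because later iterates depend on the subset.

In this paper we account for that dependence and determine its price. When each subset is traversed once, we prove that
\begin{equation}
\cO\Big(Q\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{m^2}{n}\Big)\Big)
\label{eqn:headline}
\end{equation}
evaluations suffice, and we give a corresponding bound under the Polyak-\L{}ojasiewicz (PL) inequality. We then show that the term $m^2/n$ is necessary. Under bounded variance it appears once $\epsilon$ falls below order $\sigma\sqrt{m/n}$, and no constant step size avoids it. Table~\ref{tab:summary} lists the resulting comparison with SGD.

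\begin{table}[tbh]
\centering
\begin{tabular}{l|l|c|c}
Use of the subset & Noise is bounded & Step size (times $L$) & Worst slowdown \\ \hline
one pass & on average & $\min\{1,n/m^2\}$ & $1+m^3/n^2$ \\
one pass & on every subset & $\min\{1,n/m^2\}$ & $1+m^4/n^3$ \\
with replacement & in either sense & $1/m$ & $m$
\end{tabular}
\caption{Order of the largest step size for which SRS always satisfies the SGD bound, and of its worst-case slowdown relative to SGD. The first two rows are tight up to constants for $m\le n/\log n$. All rows are tight up to a factor $\log n$ for $m\le n/2$.}
\label{tab:summary}
\end{table}

\section{Related Work}
\label{sec:related}

The closest work is \cite{cui}. The same method is studied in \cite{rs2} under the name repeated random sampling. The convergence result there assumes unbiased gradient estimates, and so it does not address the bias considered here.

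With $m=n$ and one pass per epoch, SRS is random reshuffling. Its standard non-convex analyses \cite{mishchenko,nguyen} compare an epoch with one large gradient step. They need a step size inversely proportional to the epoch length, as does the extension to partial participation in \cite{malinovsky}. Applied to SRS, this technique requires $\alpha\lesssim1/(mL)$ and leads to $\cO(Q(m+\sigma^2/\epsilon^2))$ evaluations. Analyses of biased SGD \cite{ajalloeian} and of general data orders \cite{koloskova} allow $\alpha$ of order $1/L$. They bound the bias in the worst case over the past, which for SRS leaves an error floor of order $\sigma^2m/n$. Theorem~\ref{th:upper}(ii) is an instance of that known argument. Taken together, the two techniques recover the SGD complexity at every accuracy only for $m\lesssim\sqrt n$. We extend this range to $m\lesssim n^{2/3}$ and prove that it ends there.

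For convex components, Liu \cite{liu} recently showed that random reshuffling satisfies the SGD bound for all $\alpha\lesssim1/L$. Last-iterate versions appear in \cite{chen,shadow}. Lower bounds for reshuffling, such as \cite{safran,cha}, use convex objectives, and the survey \cite{survey} lists none specific to the smooth non-convex case. Our lower bound shows that the non-convex counterpart of Liu's theorem fails for SRS.

Our construction borrows several ideas. Recording past samples in the iterate and steering it along one of exponentially many well-separated directions comes from lower bounds on generalization in convex optimization \cite{feldman,koren,schliserman}. A coordinate of constant slope, whose descent is offset by gains in fresh coordinates, is used for SGD in \cite{drori}. We make the objective bounded below with the double envelope of Lasry and Lions \cite{lasry}. The new element is a family of wells that cancel in the full objective but pull the iterate uphill until the subset is redrawn.

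\section{Soft Random Sampling}
\label{sec:srs}

Let $f_i:\R^d\to\R$ be the loss on sample $i\in[n]$. We write
\begin{equation}
\cL(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad \cL^*=\inf_w\cL(w),\qquad \xi_i(w)=\nabla f_i(w)-\nabla\cL(w).
\end{equation}
SRS is intended for $m\ll n$, and we assume $1\le m\le n/2$ throughout. In \cite{cui} an SGD optimizer is run on the subset $\cV_k$ of epoch $k$. There are two natural ways to do this, and we treat both. Each comes with a parameter $\gamma$.
\begin{description}
\item[(P) One pass.] The elements of $\cV_k$ are visited in uniformly random order. Set $\gamma=m/n$.
\item[(R) With replacement.] The $m$ indices are drawn independently and uniformly from $\cV_k$. Set $\gamma=1$.
\end{description}

\begin{algorithm}[H]
\caption{SRS with step size $\alpha$ and initial point $w_1$}
\label{alg:srs}
\begin{algorithmic}
\For{$k=1,\dots,K$}
\State Draw a uniform $m$-element set $\cV_k\subset[n]$, independently of the past
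\State Draw $i_k^0,\dots,i_k^{m-1}$ from $\cV_k$ by rule (P) or (R), and set $w_k^0\leftarrow w_k$
\For{$l=0,\dots,m-1$}
\State $w_k^{l+1}\leftarrow w_k^l-\alpha\nabla f_{i_k^l}(w_k^l)$
\EndFor
\State $w_{k+1}\leftarrow w_k^m$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:srs} makes $T=mK$ gradient evaluations. We measure its error by
\begin{equation}
\cE=\frac1T\sum_{k=1}^K\sum_{l=0}^{m-1}\E\|\nabla\cL(w_k^l)\|^2 .
\end{equation}
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant.

\section{Sampling Dynamics}
\label{sec:dyn}

Fix an epoch and drop the subscript $k$. Let $\mathcal F_l$ be generated by $i^0,\dots,i^{l-1}$. It does not reveal the rest of the subset. Let $\cS_l$ be the set of these indices and $d_l=|\cS_l|$.

\begin{lemma}
\label{lem:law}
We have $P(i^l=i\mid\mathcal F_l)=p_l+c_l\mathbf 1\{i\in\cS_l\}$, where $p_l$ and $c_l$ depend only on $d_l$. Under (P), $0\le p_l=-c_l\le2/n$. Under (R), $0\le p_l\le1/n$ and $0\le c_l\le1/m$. In both cases $|c_l|\le2\gamma/m$.
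\end{lemma}

\begin{proof}
Under (P), the next index is uniform outside $\cS_l$, so $p_l=-c_l=1/(n-d_l)$. Under (R), given $\mathcal F_l$ the subset is uniform among the $m$-element sets containing $\cS_l$. Hence $p_l=\frac{m-d_l}{m(n-d_l)}$ and $p_l+c_l=1/m$.
\end{proof}

Since $\sum_i\xi_i=0$, the conditional bias of the gradient at a point $w$ is
\begin{equation}
b_l(w)=\E[\xi_{i^l}(w)\mid\mathcal F_l]=c_l\sum_{i\in\cS_l}\xi_i(w).
\label{eqn:bias}
\end{equation}
Given its size, $\cS_l$ is a uniform subset of $[n]$. Two distinct uniform indices $i,j$ satisfy $\E\langle\xi_i(w),\xi_j(w)\rangle\le0$. For a fixed point $w$ it follows that
\begin{equation}
\E\,b_l(w)=0,\qquad \E\|b_l(w)\|^2\le\frac{4\gamma^2}{m}\cdot\frac1n\sum_{i=1}^n\|\xi_i(w)\|^2 .
\label{eqn:fixed}
\end{equation}
The bias is therefore harmful only because the iterate moves during the epoch. The weights in Eq.~\ref{eqn:bias} have total size at most $2\gamma$, so under (P) the bias responds to that movement about $n/m$ times more weakly than a gradient does. This is what permits steps beyond $1/(mL)$.

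\section{Convergence}
\label{sec:conv}

We make two assumptions.
\begin{description}
\item[(A1)] Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz. Also $\cL(w_1)-\cL^*\le\Delta$.
\item[(A2)] For every $w$ and every $m$-element set $\cV$,
\[
\frac1n\sum_{i=1}^n\|\xi_i(w)\|^2\le\sigma^2,\qquad\frac1m\sum_{i\in\cV}\|\xi_i(w)\|^2\le\tau^2,
\]
where $0<\sigma\le\tau\le\sigma\sqrt{n/m}$.
\end{description}
For $\tau=\sigma\sqrt{n/m}$ the second inequality follows from the first, so A2 is the usual bounded variance assumption. In \cite{cui} the variance is bounded within each subset. For $m\ge2$ this is equivalent, up to constants, to the case $\tau=\sigma$ (Appendix~\ref{app:noise}).

\begin{theorem}
\label{th:upper}
Let A1 and A2 hold, and use either (P) or (R).

\smallskip\noindent
(i) If $\alpha\le\dfrac{1}{32L\max\{1,\gamma m\}}$, then
\begin{equation}
\cE\le\frac{4\Delta}{\alpha mK}+160\,\alpha L\sigma^2 .
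\label{eqn:main}
\end{equation}
If in addition $\|\nabla\cL(w)\|^2\ge2\mu(\cL(w)-\cL^*)$ for all $w$, with $0<\mu\le L$ and $\kappa=L/\mu$, then
\begin{equation}
\E[\cL(w_{K+1})-\cL^*]\le\Big(1+\frac{\alpha\mu m}{2}\Big)^{-K}\Delta+80\,\alpha\kappa\sigma^2 .
\label{eqn:pl}
\end{equation}
(ii) If $\alpha\le1/(4L)$, then
\begin{equation}
\cE\le\frac{2\Delta}{\alpha mK}+4\alpha L\sigma^2+9\gamma^2\tau^2 .
\label{eqn:large}
\end{equation}
\end{theorem}

\emph{Remark}. Up to constants, Eq.~\ref{eqn:main} is the bound for $mK$ steps of SGD. Under (P) it holds for $\alpha\lesssim\min\{1,n/m^2\}/L$, which gives Eq.~\ref{eqn:headline}. For $\alpha\le1/(32mL)$ the proof also controls the quantity in Eq.~\ref{eqn:cui}:
\begin{equation}
\frac1K\sum_{k=1}^K\E\|\nabla\cL(w_k)\|^2\le\frac{8\Delta}{\alpha mK}+322\,\alpha L\sigma^2 .
\label{eqn:starts}
\end{equation}
The two terms of Eq.~\ref{eqn:cui} thus improve by factors of order $m^2$ and $m$. For larger $\alpha$, the right side of Eq.~\ref{eqn:cui} exceeds $\sigma^2/32$. Under the PL inequality, Eq.~\ref{eqn:pl} gives an expected gap of $\delta\le\Delta$ after $\cO\big((m+\kappa(1+\gamma m)+\kappa\sigma^2/(\mu\delta))\log(2\Delta/\delta)\big)$ evaluations. The proof is in Appendix~\ref{app:upper}.

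\section{Lower Bounds}
\label{sec:lower}

\subsection{Step size}

The next theorem shows that the step size limit in Theorem~\ref{th:upper}(i) and the floor $\gamma^2\tau^2$ in Theorem~\ref{th:upper}(ii) are both real.

\begin{theorem}
\label{th:stall}
There is an absolute constant $C_0$ with the following property. Use either (P) or (R), and suppose that $\epsilon>0$ and
\begin{equation}
\alpha\ge\frac{C_0(1+\gamma\log n)}{L\gamma m},\qquad\epsilon\le\frac{\gamma\tau}{C_0},\qquad\Delta\ge C_0\alpha m\epsilon^2,\qquad\gamma m\ge C_0\log(nK).
\label{eqn:cond}
\end{equation}
Then there is an instance of dimension $\cO(nK)$ satisfying A1 and A2 on which, with probability at least $1-1/n$,
\[
\|\nabla\cL(w_k^l)\|\ge2\epsilon\qquad\text{for all }1\le k\le K,\ 0\le l<m .
\]
\end{theorem}

\emph{Remark}. Under (P) with $m\le n/\log n$, the first condition is $\alpha\gtrsim n/(Lm^2)$, which is within a constant of the limit in Theorem~\ref{th:upper}(i). Beyond it the gradient norm can stay of order $\gamma\tau$ for a number of epochs exponential in $m^2/n$. The required gap $\Delta$ does not grow with $K$. The proof is in Appendix~\ref{app:stall}.

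\subsection{Subset size}

Let $T^*$ be the least $T=mK$ for which some constant step size guarantees $\cE\le\epsilon^2$ on all instances, of any dimension, that satisfy A1 and A2. Recall that $Q=L\Delta/\epsilon^2$.

\begin{theorem}
\label{th:complexity}
There is an absolute constant $C_1$ such that the following hold for $Q\ge C_1m$, under either (P) or (R).
\begin{enumerate}
\item[(a)] In all cases, $\Tsgd\lesssim T^*\lesssim\Tsgd+Q\gamma m$.
\item[(b)] If $\epsilon\ge6\gamma\tau$, then $T^*\lesssim\Tsgd$.
\item[(c)] If $\epsilon\le\gamma\tau/C_1$ and $\gamma m\ge C_1\log(nQ)$, then $T^*\gtrsim\Tsgd+\dfrac{Q\gamma m}{1+\gamma\log n}$.
\end{enumerate}
\end{theorem}

Define the slowdown $\Gamma$ as the supremum of $T^*/\Tsgd$ over all $\epsilon$ and $\Delta$ with $Q\ge C_1m$.

\begin{corollary}
\label{cor:slow}
Under (R), $m/\log n\lesssim\Gamma\lesssim m$. Under (P),
\begin{equation}
1+\frac{1}{1+(m/n)\log n}\cdot\frac{m^4\tau^2}{n^3\sigma^2}\ \lesssim\ \Gamma\ \lesssim\ 1+\frac{m^4\tau^2}{n^3\sigma^2}.
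\label{eqn:slow}
\end{equation}
In particular, under (P) with $\tau=\sigma\sqrt{n/m}$, we have $\Gamma=\cO(1)$ if and only if $m=\cO(n^{2/3})$. With $\tau=\sigma$, we have $\Gamma=\cO(1)$ if and only if $m=\cO(n^{3/4})$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:complexity}.

\section{Discussion}
\label{sec:dis}

Under (P), the quantity $\gamma m=m^2/n$ is the expected overlap of two consecutive subsets. The overhead relative to SGD is the cost $Q$ of noiseless gradient descent multiplied by this overlap. It matters most at accuracies near $\gamma\tau$, and for fixed $m$ and $n$ it becomes negligible as $\epsilon\to0$.

The way the subset is used also matters. Rule (R) makes each step unbiased for the subset loss, which may seem the safer choice. For the full loss it is the worse one. A sample that has already appeared is drawn with probability $1/m$ under (R) and with probability $0$ under (P), and the latter is much closer to $1/n$.

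Our lower bounds concern constant step sizes and high-dimensional worst cases, and their constants are large. They do not predict a slowdown on the networks tested in \cite{cui,rs2}. We do not claim that Eq.~\ref{eqn:pl} is tight. A logarithmic gap remains under (R), and under (P) when $m>n/\log n$.

\section{Conclusion}
\label{sec:sum}

We gave upper and lower bounds for SRS that take into account the dependence between the iterate and the current subset. With one pass per subset, SRS has the guarantee of SGD for step sizes up to order $\min\{1,n/m^2\}/L$ and can stall beyond that. Under bounded variance, $n^{2/3}$ is the order of the largest subset for which SRS is as efficient as SGD at every accuracy.

\begin{thebibliography}{99}
\small
\bibitem{craig} B. Mirzasoleiman, J. Bilmes, and J. Leskovec, ``Coresets for data-efficient training of machine learning models,'' in \emph{ICML}, 2020.
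\bibitem{gradmatch} K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer, ``GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training,'' in \emph{ICML}, 2021.
\bibitem{raju} R. S. Raju, K. Daruwalla, and M. Lipasti, ``Accelerating deep learning with dynamic data pruning,'' arXiv:2111.12621.
\bibitem{rs2} P. Okanovic et al., ``Repeated random sampling for minimizing the time-to-accuracy of learning,'' arXiv:2305.18424.
\bibitem{cui} X. Cui, A. Mittal, S. Lu, W. Zhang, G. Saon, and B. Kingsbury, ``Soft random sampling: A theoretical and empirical analysis,'' arXiv:2311.12727.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{drori} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{ICML}, 2020.
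\bibitem{mishchenko} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{NeurIPS}, 2020.
\bibitem{nguyen} L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, ``A unified convergence analysis for shuffling-type gradient methods,'' \emph{JMLR}, vol. 22, 2021.
\bibitem{malinovsky} G. Malinovsky, K. Mishchenko, and P. Richt\'arik, ``Server-side stepsizes and sampling without replacement provably help in federated optimization,'' arXiv:2201.11066.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051.
\bibitem{koloskova} A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, ``On convergence of incremental gradient for non-convex smooth functions,'' in \emph{ICML}, 2024.
\bibitem{liu} Z. Liu, ``Random reshuffling dominates stochastic gradient descent,'' in \emph{COLT}, 2026, arXiv:2606.32005.
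\bibitem{chen} Z. Chen and Z. Zhang, ``Large-step last-iterate convergence of random-reshuffling stochastic gradient descent,'' arXiv:2610.19444.
\bibitem{shadow} H. Liu, T. Guo, and C. Han, ``A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond,'' arXiv:2610.29166.
\bibitem{safran} I. Safran and O. Shamir, ``How good is SGD with random shuffling?,'' in \emph{COLT}, 2020.
\bibitem{cha} J. Cha, J. Lee, and C. Yun, ``Tighter lower bounds for shuffling SGD: Random permutations and beyond,'' in \emph{ICML}, 2023.
\bibitem{survey} K. Emmanouilidis, ``Random reshuffling: General analysis and improved rates,'' arXiv:2612.42798.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{koren} T. Koren, R. Livni, Y. Mansour, and U. Sherman, ``Benign underfitting of stochastic gradient descent,'' in \emph{NeurIPS}, 2022.
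\bibitem{schliserman} M. Schliserman, U. Sherman, and T. Koren, ``The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization,'' arXiv:2401.12058.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, vol. 55, 1986.
\bibitem{jlr} S. Janson, T. \L{}uczak, and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.
\end{thebibliography}

\clearpage
\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

Fix an epoch, condition on its starting point $w^0$, and drop the subscript $k$. Define
\begin{gather*}
\delta_l=\E\cL(w^l)-\cL^*,\qquad G_l^2=\E\|\nabla\cL(w^l)\|^2,\qquad G^2=\frac1m\sum_{l<m}G_l^2,\qquad v_l=\E\|\xi_{i^l}(w^l)\|^2,\\
X^2=\max_{l\le m}\E\|w^l-w^0\|^2,\qquad Y=\gamma LX,\qquad\nu^2=\alpha L\sigma^2 .
\end{gather*}
These are finite because an epoch has finitely many outcomes. The iterate $w^l$ is $\mathcal F_l$-measurable, so smoothness of $\cL$ gives
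\begin{equation}
\delta_{l+1}\le\delta_l-\alpha(1-\alpha L)G_l^2-\alpha\E\langle\nabla\cL(w^l),b_l(w^l)\rangle+\alpha^2Lv_l .
\label{eqn:descent}
\end{equation}
Each $\xi_i$ is $2L$-Lipschitz. By Eq.~\ref{eqn:bias}, Eq.~\ref{eqn:fixed} and A2,
\begin{equation}
\|b_l(w)\|\le2\gamma\tau,\qquad\E\|b_l(w^l)-b_l(w^0)\|^2\le16Y^2,\qquad\E\|b_l(w^0)\|^2\le\frac{4\gamma^2\sigma^2}{m}.
\label{eqn:biasbounds}
\end{equation}
Under (P), Lemma~\ref{lem:law} gives $v_l\le2\sigma^2$. Under (R), it gives $v_l\le\sigma^2+\frac1m\E\sum_{i\in\cS_l}\|\xi_i(w^l)\|^2$. The last term is at most $\tau^2$. It is also at most $2\sigma^2+8L^2X^2$, by comparison with $\xi_i(w^0)$ and the uniformity of $\cS_l$. In both cases,
\begin{equation}
v_l\le\min\{2\sigma^2+\gamma^2\tau^2,\ 3\sigma^2+8Y^2\}.
\label{eqn:second}
\end{equation}

\paragraph{Part (ii).} The expected inner product in Eq.~\ref{eqn:descent} has absolute value at most $2\gamma\tau G_l\le G_l^2/4+4\gamma^2\tau^2$. For $\alpha L\le1/4$ we obtain
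\[
\delta_{l+1}\le\delta_l-\frac\alpha2G_l^2+\alpha\Big(2\nu^2+\frac{17}{4}\gamma^2\tau^2\Big).
\]
Taking full expectations and summing over all steps proves Eq.~\ref{eqn:large}.

\paragraph{Part (i): movement within an epoch.} Let $\beta=\alpha L\gamma m$. By assumption $\beta\le1/32$ and $\alpha L\le1/32$. Split the stochastic gradient at step $l$ into $\nabla\cL(w^l)$, the bias $b_l(w^l)$, and a martingale difference with second moment at most $v_l$. The triangle inequality in $L^2$, with Eq.~\ref{eqn:biasbounds} and Eq.~\ref{eqn:second}, gives
\begin{align*}
X&\le\alpha mG+\alpha m\Big(\frac{2\gamma\sigma}{\sqrt m}+4Y\Big)+\alpha\sqrt m\,(\sqrt3\,\sigma+\sqrt8\,Y)\\
&\le\alpha mG+(2+\sqrt3)\alpha\sqrt m\,\sigma+7\beta X .
\end{align*}
Therefore
\begin{equation}
X\le\tfrac43\alpha mG+5\alpha\sqrt m\,\sigma,\qquad Y\le\tfrac43\beta G+5\beta\sigma/\sqrt m .
\label{eqn:move}
\end{equation}
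Since $\beta\sigma^2/m=\gamma\nu^2\le\nu^2$, we have $\beta\sigma/\sqrt m\le\nu/\sqrt{32}$. It follows that
\begin{equation}
Y^2\le\frac{G^2}{256}+\frac{25}{16}\nu^2,\qquad\frac{2\sigma Y}{\sqrt m}\le\frac{G\nu}{2}+10\nu^2\le\frac{G^2}{16}+11\nu^2 .
\label{eqn:Y}
\end{equation}

\paragraph{Part (i): descent.} Because $\E\,b_l(w^0)=0$,
\[
\E\langle\nabla\cL(w^l),b_l(w^l)\rangle=\E\langle\nabla\cL(w^l),b_l(w^l)-b_l(w^0)\rangle+\E\langle\nabla\cL(w^l)-\nabla\cL(w^0),b_l(w^0)\rangle .
\]
By Eq.~\ref{eqn:biasbounds} and Eq.~\ref{eqn:Y}, the absolute value of this expression is at most
\[
4YG_l+\frac{2\sigma Y}{\sqrt m}\le\frac{G_l^2}{4}+16Y^2+\frac{2\sigma Y}{\sqrt m}\le\frac{G_l^2}{4}+\frac{G^2}{8}+36\nu^2 .
\]
Also $\alpha Lv_l\le3\nu^2+Y^2/4\le G^2/1024+4\nu^2$. Substituting in Eq.~\ref{eqn:descent},
\begin{equation}
\delta_{l+1}\le\delta_l-\frac\alpha2G_l^2+\frac\alpha4G^2+40\alpha\nu^2 .
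\label{eqn:step}
\end{equation}
Summing over $l<m$ gives
\begin{equation}
\frac{G^2}{4}\le\frac{\delta_0-\delta_m}{\alpha m}+40\nu^2 .
\label{eqn:epoch}
\end{equation}
Taking full expectations and averaging over epochs proves Eq.~\ref{eqn:main}.

If $\alpha\le1/(32mL)$, then Eq.~\ref{eqn:move} gives $G_0\le\min_{l<m}G_l+LX\le\frac{25}{24}G+\frac{9}{10}\nu$. Hence $G_0^2\le2G^2+2\nu^2$ by Cauchy--Schwarz, and Eq.~\ref{eqn:starts} follows.

\paragraph{Part (i): the PL case.} Put $x=\alpha\mu m$, $r=(1-\alpha\mu)^m$ and $h=(1-r)/x$. Insert $G_l^2\ge2\mu\delta_l$ in Eq.~\ref{eqn:step}, unroll the recursion, and apply Eq.~\ref{eqn:epoch}:
\[
\delta_m\le r\delta_0+\frac{1-r}{\mu}\Big(\frac{G^2}{4}+40\nu^2\Big)\le r\delta_0+h(\delta_0-\delta_m)+(1-r)\frac{80\nu^2}{\mu}.
\]
With $\rho=(r+h)/(1+h)$ this reads $\delta_m\le\rho\delta_0+(1-\rho)\,80\alpha\kappa\sigma^2$. Since $r\le1/(1+x)$,
\[
\frac1{1-\rho}=\frac1{1-r}+\frac1x\le\frac{2+x}{x},
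\]
so $\rho\le(1+x/2)^{-1}$. Iterating over the epochs proves Eq.~\ref{eqn:pl}.\qed

\subsection{Proof of Theorem~\ref{th:stall}}
\label{app:stall}

We group the epochs into cycles of two. One coordinate descends a constant slope, which keeps the gradient large and also serves as a clock. In each cycle the iterate records the first samples and then leaves along a ray indexed by them. A well on this ray cancels in the full objective. It does not cancel under the conditional law of the remaining samples of the epoch, and it pulls the iterate uphill. In the second epoch the well cancels on average and releases the iterate. The height gained pays for the descent of the clock.

\paragraph{Step 1: normalization.} It suffices to treat step size $1$ and $w_1=0$, and to construct losses such that
\begin{equation}
\begin{gathered}
\text{each $f_i$ is $\frac{C(1/\gamma+\log n)}{m}$-smooth},\qquad\cL(0)-\cL^*\le Cm,\\
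\max_i\|\xi_i(w)\|\le\frac C\gamma,\qquad\frac1n\sum_i\|\xi_i(w)\|^2\le\frac{Cm}{\gamma^2n}\quad\text{for all }w,
\end{gathered}
\label{eqn:normal}
\end{equation}
and such that $\|\nabla\cL\|\ge1$ at all iterates with probability at least $1-1/n$.

Indeed, run SRS with step size $\alpha$ on the losses $4\alpha\epsilon^2f_i(w/(2\alpha\epsilon))$. The iterates are multiplied by $2\alpha\epsilon$, the gradients by $2\epsilon$, the smoothness constant by $1/\alpha$, and the gap by $4\alpha\epsilon^2$. For large $C_0$, Eq.~\ref{eqn:cond} then yields A1 and $\max_i\|\xi_i\|\le\tau$. It also bounds the variance by $\tau^2m/n\le\sigma^2$, so A2 holds.

Set
\[
R=m/40,\qquad s=\lfloor m/4\rfloor,\qquad\lambda=40\log n/m .
\]
The last condition in Eq.~\ref{eqn:cond} implies $m\ge C_0\log n$. We may therefore assume $R\ge1800$, $s\ge m/5$ and $1\le1/\lambda\le R$.

\paragraph{Step 2: patterns.} A \emph{pattern} is a vector $N\in\mathbb Z_{\ge0}^n$ whose entries sum to $s$ and whose support $S_N$ has at least $s/2$ elements. There are at most $4^n$ patterns. Choose unit vectors $v_N\in\R^{24n}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $e^{-3n}$ by Hoeffding's inequality. Define
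\[
u_{N,i}=\theta_N\Big(\mathbf 1\{i\in S_N\}-\frac{|S_N|}{n}\Big),\qquad
\theta_N=\begin{cases}-n/|S_N|&\text{under (P)},\\[2pt] \big(|S_N|(1/m-1/n)\big)^{-1}&\text{under (R)}.\end{cases}
\]
Since $m/10\le|S_N|\le m/4$ and $m\le n/2$,
\begin{equation}
\sum_iu_{N,i}=0,\qquad|u_{N,i}|\le|\theta_N|\le\frac{20}{\gamma},\qquad\frac{|\theta_N||S_N|}{n}\le1,\qquad\frac1n\sum_iu_{N,i}^2\le\frac{100m}{\gamma^2n}.
\label{eqn:u}
\end{equation}

Consider one cycle, with indices $i_0,\dots,i_{2m-1}$. Let $N$ count the occurrences of each sample among $i_0,\dots,i_{s-1}$. If $N$ is a pattern, put
\[
\eta_t=u_{N,i_t}-1\quad(s\le t<m),\qquad\eta_t=u_{N,i_t}\quad(m\le t<2m).
\]
Let $\zeta\in(0,1]$ be an absolute constant, to be fixed in Lemma~\ref{lem:scalar}. The cycle is \emph{good} if $N$ is a pattern and $|\sum_{t\in I}\eta_t|\le\zeta m$ for every interval $I\subset\{s,\dots,2m-1\}$.

\begin{lemma}
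\label{lem:good}
A cycle is good with probability at least $1-Cm\exp(-c\zeta^2\gamma m)$. In a good cycle, $\sum_t|\eta_t|\le9m$.
\end{lemma}

\begin{proof}
We use the following bound \cite[Theorems 2.1 and 2.10]{jlr}. If $Z$ is binomial or hypergeometric and $x>0$, then
\begin{equation}
P(|Z-\E Z|\ge x)\le2\exp\Big(-\frac{x^2}{2(\E Z+x/3)}\Big).
\label{eqn:chernoff}
\end{equation}
Under (P), $N$ is always a pattern. Under (R), each of the first $s$ draws is a repeat with conditional probability at most $1/4$. The number of repeats is thus dominated by a $\mathrm{Bin}(s,1/4)$ variable, and $N$ is a pattern with probability at least $1-2e^{-cm}$.

Condition on the first $s$ draws, and suppose they give a pattern. Consider an initial segment, of length $\ell$, of either $\{s,\dots,m-1\}$ or $\{m,\dots,2m-1\}$. Let $Z$ count its draws that lie in $S_N$. By the choice of $\theta_N$, the sum of $\eta_t$ over the segment equals $\theta_N(Z-\E Z)$. There are four cases.
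\begin{itemize}
\item Under (P), in the first epoch, $Z=0$.
\item Under (P), in the second epoch, $Z$ is hypergeometric with mean $\ell|S_N|/n\le\gamma m$.
\item Under (R), in the first epoch, $Z$ is $\mathrm{Bin}(\ell,|S_N|/m)$.
\item Under (R), in the second epoch, $Z$ is $\mathrm{Bin}(\ell,|\cV\cap S_N|/m)$ given the new subset $\cV$, and $|\cV\cap S_N|$ is hypergeometric with mean $m|S_N|/n$.
\end{itemize}
Apply Eq.~\ref{eqn:chernoff}, twice in the last case. It shows that $|Z-\E Z|\le\zeta\gamma m/80$ except with probability $4\exp(-c\zeta^2\gamma m)$. Take a union bound over the at most $2m$ segments. Outside the exceptional event, every segment sum is at most $\zeta m/4$ in absolute value. Every interval sum is a signed sum of at most four segment sums, which proves the first claim.

By Eq.~\ref{eqn:u}, each $\eta_t$ is within $2$ of $\theta_N\mathbf 1\{i_t\in S_N\}$, and these numbers share a sign. Hence $\sum_t|\eta_t|\le|\sum_t\eta_t|+8m\le9m$.
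\end{proof}

\paragraph{Step 3: motion along a ray.} Let $g_0$ be the continuous function that vanishes outside $[0,10R]$, equals $1$ on $[1/\lambda,9R]$, and is linear on the two remaining intervals. Let $\varphi$ be the symmetric tent function with support $[3R,4R]$ and height $180$. It is $(360/R)$-Lipschitz and has integral $90R$. Put
\[
g=g_0-\varphi,\qquad q(r)=\varphi(r)-\varphi(10R-r),\qquad a(r)=-\int_0^rg .
\]
Then
\begin{equation}
a(r)\ge-10R\quad(r\ge0),\qquad a(r)\ge80R=2m\quad(r\ge4R).
\label{eqn:height}
\end{equation}

\begin{lemma}
\label{lem:scalar}
Let $\zeta$ be a sufficiently small absolute constant. In a good cycle, define
\begin{equation}
r_{s+1}=n^{-2},\qquad r_{t+1}=r_t+g(r_t)+u_{N,i_t}\,q(r_t)\quad(s<t<2m).
\label{eqn:scalar}
\end{equation}
Then all $r_t$ are positive, and $r_t>7R$ for $3m/2\le t\le2m$.
\end{lemma}

\begin{proof}
Write $r_{t+1}=r_t+V_t(r_t)+\eta_tq(r_t)$, where $V_t=g+q$ for $t<m$ and $V_t=g$ for $t\ge m$. In the first epoch $V_t=1$ on $[R,6R]$, and in the second $V_t=1$ on $[4R,9R]$.

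Both $|V_t|$ and $|q|$ are at most $180$, so Lemma~\ref{lem:good} gives $\sum_t|r_{t+1}-r_t|\le2000m$. For every interval $I$, summation by parts yields
\begin{equation}
\Big|\sum_{t\in I}\eta_tq(r_t)\Big|\le\zeta m\Big(180+\frac{360}{R}\cdot2000m\Big)\le\frac R{10}.
\label{eqn:abel}
\end{equation}
The last inequality fixes $\zeta$, since $m=40R$. In particular $|r_{t+1}-r_t|\le180+R/10\le R/5$.

We need a barrier property. Suppose that over some period $V_t\ge0$ on $[h-R/2,h]$, and that the sequence starts this period at or above $h$. Then it stays at or above $h-R/2$ until the period ends. Otherwise let $t'$ be the first time it is below $h-R/2$, and let $t$ be the last earlier time with $r_t\ge h$. The drift is nonnegative at all times strictly between $t$ and $t'$. So Eq.~\ref{eqn:abel} gives $r_{t'}\ge r_{t+1}-R/10\ge h-3R/10$, a contradiction.

On $(0,3R)$ the recursion is $r\mapsto r+\min\{\lambda r,1\}$. Since $1+\lambda\ge e^{\lambda/2}$ and $1/\lambda\le n$, it takes at most $6\log n/\lambda+1=0.15m+1$ steps to get from $n^{-2}$ to $1/\lambda$. At most $2R+1$ further steps lead to $2R$. The sequence thus reaches $2R$ by time $m/2$, and by the barrier property it stays at or above $3R/2$ until time $m$.

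Unit drift and Eq.~\ref{eqn:abel} now bring it to $6R$ within $5R+1$ further steps, which is before time $m$. The barrier at $6R$ gives $r_m\ge5.5R$. In the second epoch, the barrier at $5.5R$ keeps it at or above $5R$. Unit drift brings it to $8R$ by time $m+3R+1\le3m/2$. The barrier at $8R$ then keeps it at or above $7.5R$.
\end{proof}

\paragraph{Step 4: the losses.} We provide for $K$ cycles, which is more than enough. The variable $w$ consists of a clock $z\in\R$ and blocks $(y_j,x_j)\in\R^n\times\R^{24n}$ for $0\le j<K$. Write $z_j=z-2mj$.

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. For a radius $\varrho$ and a vector $p$, let
\[
B_{\varrho,p}(v)=-\langle p,v\rangle\,\psi(\|v\|/\varrho).
\]
Its gradient equals $-p$ for $\|v\|\le\varrho/4$ and has norm at most $C\|p\|$ everywhere. It is $(C\|p\|/\varrho)$-smooth, in any dimension. Fix also a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[m/5,3m/2]$, vanishes outside $[m/10,7m/4]$, and satisfies $|\chi'|\le C/m$ and $|\chi''|\le C/m^2$.

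Let $\mathbf e_i$ be the standard basis vectors of $\R^n$ and $\bar{\mathbf e}$ their average. Put $\bar y_N=(N-s\bar{\mathbf e})/n$. For $0\le t<s$, $i\in[n]$ and patterns $N$, define
\begin{align*}
\text{recorders:}\quad&H_{j,t,i}(w)=B_{1,p}(z_j-t,\ y_j),&&p=\big(0,\ (\mathbf e_i-\bar{\mathbf e})/n\big),\\
\text{decoders:}\quad&D_{j,N}(w)=B_{1/n,p}(z_j-s,\ y_j-\bar y_N,\ x_j),&&p=\big(0,\ 0,\ v_N/n^2\big),\\
\text{wells:}\quad&W_{j,N}(w)=\chi(z_j)P_N(x_j),&&P_N(x)=-\int_{\|x-5Rv_N\|}^\infty\varphi(5R-u)\,du .
\end{align*}
The function $P_N$ is supported in the ball of radius $2R$ about $5Rv_N$, and it is constant on the concentric ball of radius $R$. These supports are pairwise disjoint, because the centers are at least $5R$ apart. The ray $\{rv_N:r\ge0\}$ is at distance at least $5R\sqrt3/2$ from every other center, so it meets no other support. On this ray,
\begin{equation}
-\nabla P_N(rv_N)=q(r)v_N .
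\label{eqn:ray}
\end{equation}
Now set
\[
\Phi(w)=-z+\sum_ja(\|x_j\|)+\sum_{j,N}D_{j,N}(w),\qquad h_i(w)=\sum_{j,t}H_{j,t,i}(w)+\sum_{j,N}u_{N,i}W_{j,N}(w).
\]
We have $\sum_ih_i=0$, by Eq.~\ref{eqn:u} and the linearity of $B_{\varrho,p}$ in $p$.

To check smoothness we use two elementary facts. First, a radial function whose radial derivative is $M$-Lipschitz and vanishes at $0$ is $M$-smooth. Second, a finite sum of $M$-smooth functions with pairwise disjoint closed supports is $M$-smooth, since locally it coincides with one of them.

By the first fact, $\sum_ja(\|x_j\|)$ is $(C\log n/m)$-smooth, as its terms act on separate blocks. Likewise $P_N$ is $(C/m)$-smooth, with $|P_N|\le90R$ and $\|\nabla P_N\|\le180$. Each well is therefore $(C/m)$-smooth with gradient norm at most $C$. Recorders and decoders are $(C/n)$-smooth with gradient norm at most $C/n$.

The wells have pairwise disjoint supports, and so do the recorders with a given $i$. The same holds for the decoders, since $\|\bar y_N-\bar y_{N'}\|\ge1/n$ for $N\ne N'$. Consequently $\Phi$ is $\Lambda$-smooth with $\Lambda=C\log n/m\ge1/m$, and each $h_i$ is $(C/(\gamma m))$-smooth. At any $w$ at most one well is active. So there is a pattern $N$, depending only on $w$, with $\|\nabla h_i(w)\|\le C/n+C|u_{N,i}|$ for all $i$. By Eq.~\ref{eqn:u},
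\begin{equation}
\max_i\|\nabla h_i(w)\|\le\frac C\gamma,\qquad\frac1n\sum_i\|\nabla h_i(w)\|^2\le\frac{Cm}{\gamma^2n}.
\label{eqn:hnoise}
\end{equation}

\paragraph{Step 5: the trajectory.} Run SRS with step size $1$ from $0$ on the losses $\Phi+h_i$. By Lemma~\ref{lem:good} and Eq.~\ref{eqn:cond}, all $K$ cycles are good with probability at least $1-1/n$ when $C_0$ is large. Assume this event. Let $N$ be the pattern of cycle $j$. We claim that after $2mj+t$ steps, for $0\le t\le2m$, the following hold.
\begin{enumerate}
\item The clock is exact, $z_j=t$, and all blocks after $j$ are zero.
\item We have $y_j=\frac1n\sum_{t'<\min\{t,s\}}(\mathbf e_{i_{t'}}-\bar{\mathbf e})$.
\item We have $x_j=0$ for $t\le s$, and $x_j=r_tv_N$ for $t>s$, with $r_t$ as in Eq.~\ref{eqn:scalar}.
\item For $j'<j$, the norm $\|x_{j'}\|$ exceeds $7R$ and has evolved by $r\mapsto r+g_0(r)$ since cycle $j'$ ended.
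\end{enumerate}
We argue by induction on the number of steps. During cycle $j$, the exact clock switches off the recorders, decoders and wells of all other blocks. Those blocks feel only $a$. This preserves the claims about them, since $g(0)=0$ and $g=g_0\ge0$ beyond $4R$. For block $j$ and the clock there are three cases.

If $t<s$, then $x_j=0$ lies outside the wells and no decoder is active. The only active recorder is $H_{j,t,i_t}$. It is in its linear region because $\|y_j\|\le s/n\le1/8$. It adds $(\mathbf e_{i_t}-\bar{\mathbf e})/n$ to $y_j$ and has no effect on $z$.

If $t=s$, then $y_j=\bar y_N$ and the iterate is at the center of $D_{j,N}$. This decoder moves $x_j$ to $v_N/n^2$ and affects no other coordinate.

If $t>s$, no recorder or decoder is active, and the only well that can be active is $W_{j,N}$. For $t\le3m/2$ we have $\chi(t)=1$ and $\chi'(t)=0$. For $t>3m/2$, Lemma~\ref{lem:scalar} gives $r_t>7R$, where $P_N$, its gradient and $q$ vanish. In either case the well has no effect on $z$, and Eq.~\ref{eqn:ray} gives the update in Eq.~\ref{eqn:scalar}. Finally $r_{2m}>7R$, which completes the induction.

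Along this trajectory $\partial\Phi/\partial z=-1$, so $\|\nabla\Phi\|\ge1$. The decoders have value zero there, and Eq.~\ref{eqn:height} gives
\[
\Phi\ge-2m(j+1)+2mj-10R\ge-3m .
\]
We also need an upper bound on $\|\nabla\Phi\|$. A finished block reaches norm $9R$ within $2R+1$ steps, after which $g_0$ shrinks by the factor $1-1/R$ at each step. A block whose cycle ended at least $2m\ell$ steps ago, for an integer $\ell\ge0$, therefore has gradient norm at most $e^{-\ell}$. The current block has gradient norm at most $180$. Hence $\|\nabla\Phi\|^2\le C$. Since $\Lambda\ge1/m$, there is a deterministic $M=Cm$ such that
\begin{equation}
\Phi(w)-\frac{\|\nabla\Phi(w)\|^2}{4\Lambda}\ge-M
\label{eqn:above}
\end{equation}
at every iterate of every trajectory whose cycles are all good.

\paragraph{Step 6: bounding the objective below.} The function $\Phi$ is unbounded below. We modify it away from these trajectories, following \cite{lasry}.

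\begin{lemma}
\label{lem:truncate}
Let $\Phi$ be $\Lambda$-smooth and $M\in\R$. There is a $2\Lambda$-smooth function $\cL\ge-M$ such that $\cL=\Phi$ and $\nabla\cL=\nabla\Phi$ at every point satisfying Eq.~\ref{eqn:above}.
\end{lemma}

\begin{proof}
Define the finite functions
\[
U(v)=\max\Big\{-M,\ \sup_u\big[\Phi(v+u)-\Lambda\|u\|^2\big]\Big\},\qquad\cL(w)=\inf_v\big[U(v)+\Lambda\|w-v\|^2\big].
\]
Clearly $\cL\ge-M$, and the choice $u=w-v$ shows $\cL\ge\Phi$. The function $\cL(w)-\Lambda\|w\|^2$ is an infimum of affine functions, so it is concave. The function $U(v)+\frac\Lambda2\|v\|^2$ is a supremum of convex functions. Thus
\[
\cL(w)+\Lambda\|w\|^2=\inf_v\Big[U(v)+\frac\Lambda2\|v\|^2+\frac\Lambda2\|2w-v\|^2\Big]
\]
is a partial infimum of a jointly convex function, so it is convex. A function for which $\cL-\Lambda\|\cdot\|^2$ is concave and $\cL+\Lambda\|\cdot\|^2$ is convex is $2\Lambda$-smooth.

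Let $w$ satisfy Eq.~\ref{eqn:above} and put $v=w-\nabla\Phi(w)/(2\Lambda)$. The concave function $u\mapsto\Phi(v+u)-\Lambda\|u\|^2$ is stationary at $u=w-v$. Hence $U(v)=\Phi(w)-\|\nabla\Phi(w)\|^2/(4\Lambda)$, which gives $\cL(w)\le\Phi(w)$. The nonnegative function $\cL-\Phi$ therefore vanishes at $w$, and so does its gradient.
\end{proof}

Take $f_i=\cL+h_i$. The average of these losses is $\cL$, and $\xi_i=\nabla h_i$. When all cycles are good, induction and Lemma~\ref{lem:truncate} show that SRS follows the trajectory of Step~5. So $\|\nabla\cL\|\ge1$ at every iterate. We also have $\cL(0)=\Phi(0)=0$ and $\cL^*\ge-Cm$. With the smoothness bounds of Step~4 and Eq.~\ref{eqn:hnoise}, this proves Eq.~\ref{eqn:normal} and the theorem.\qed

\subsection{Proof of Theorem~\ref{th:complexity} and Corollary~\ref{cor:slow}}
\label{app:complexity}

\paragraph{Upper bounds.} For (a), use Eq.~\ref{eqn:main} with
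\[
\alpha L=\min\Big\{\frac{1}{32\max\{1,\gamma m\}},\ \frac{\epsilon^2}{320\sigma^2}\Big\}.
\]
For (b), use Eq.~\ref{eqn:large} with $\alpha L=\min\{1/4,\ \epsilon^2/(16\sigma^2)\}$. In both cases $T\ge8Q/(\alpha L)$ suffices. Rounding $T$ up to a multiple of $m$ adds at most $m\le Q$.

\paragraph{Lower bounds.} Suppose that $(\alpha,T)$ guarantees $\cE\le\epsilon^2$ on all instances. We may assume $Q\ge96$. Three standard instances constrain this pair.

First, let every $f_i$ equal $Lw^2/2$ on $\R$, and start at height $\Delta$. If $\alpha>2/L$, the squared gradient is always at least $2L\Delta>\epsilon^2$. So $\alpha L\le2$.

Second, let every $f_i$ equal $Lw^2/2$ for $|w|\le2\epsilon/L$ and $2\epsilon|w|-2\epsilon^2/L$ elsewhere, and start at height $\Delta$. If $4\alpha\epsilon^2T\le\Delta/2$, all iterates stay on one linear piece, where the gradient norm is $2\epsilon$. So
\begin{equation}
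T\ge\frac{Q}{8\alpha L}.
\label{eqn:time}
\end{equation}

Third, let $f_i(w)=\frac L8\|w\|^2+\langle\xi_i,w\rangle$ on $\R^2$ and $w_1=0$. Here the $\xi_i$ are equally spaced on the circle of radius $\sigma$. Noise vectors drawn in different epochs are uncorrelated. Two drawn at different steps of one epoch have expected inner product $\omega\sigma^2$, where $\omega=-1/(n-1)$ under (P) and $\omega=\frac{n-m}{m(n-1)}\in[0,1/m]$ under (R). The matrix of expected inner products has eigenvalues $(1+(m-1)\omega)\sigma^2$ and, if $m\ge2$, $(1-\omega)\sigma^2$. All are at least $\sigma^2/2$.

Put $\beta=\alpha L/4\le1/2$. After $t$ steps, the gradient is a linear combination of the past noise vectors with coefficients $-\beta(1-\beta)^j$, $0\le j<t$. For $t\ge1/\beta$, its second moment is therefore at least
\[
\frac{\sigma^2}{2}\beta^2\sum_{j<t}(1-\beta)^{2j}\ge\frac{\beta\sigma^2}{8}.
\]
Eq.~\ref{eqn:time} gives $T\ge3/\beta$, so this applies to at least half of the iterates. Hence $\epsilon^2\ge\alpha L\sigma^2/64$. Together with $\alpha L\le2$ and Eq.~\ref{eqn:time}, this proves $T\gtrsim\Tsgd$ and completes (a).

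For (c), there is nothing more to prove if $T\ge mQ$. Otherwise $K\le Q$. For large $C_1$ the last three conditions of Eq.~\ref{eqn:cond} then hold, the one on $\Delta$ because $\alpha m\epsilon^2\le2m\Delta/Q$. If the first held as well, Theorem~\ref{th:stall} would give an instance with $\cE\ge2\epsilon^2$. So $\alpha L<C_0(1+\gamma\log n)/(\gamma m)$, and Eq.~\ref{eqn:time} proves (c).\qed

\paragraph{The corollary.} Part (a) gives $1\lesssim\Gamma\lesssim1+\gamma m$.

Under (R), this is the upper bound. For the lower bound take $\epsilon=\sigma/C_1$ and $Q=C_1m$, so that $\Tsgd\lesssim Q$. If $m\ge C_1\log(nQ)$, then (c) gives $\Gamma\gtrsim m/\log n$. Otherwise $m\lesssim\log n$, and $\Gamma\gtrsim1$ suffices.

Under (P), put $A=\gamma^3m\tau^2/\sigma^2=m^4\tau^2/(n^3\sigma^2)$. For $\epsilon\ge6\gamma\tau$ we use (b). For smaller $\epsilon$, (a) gives $T^*/\Tsgd\lesssim1+\gamma m\epsilon^2/\sigma^2\lesssim1+A$. For the lower bound, $\Gamma\gtrsim1$ suffices if $A\le1$ or if $n$ is bounded. Otherwise $m^3/n^2\ge A>1$, so $\gamma m\ge n^{1/3}$. For large $n$, (c) then applies with $\epsilon=\gamma\tau/C_1$ and $Q=C_1m$. Since $\gamma\tau\le\sigma$, we have $\Tsgd\lesssim Q\sigma^2/(\gamma\tau)^2$, and Eq.~\ref{eqn:slow} follows.

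The two thresholds follow by substituting $\tau$. The factor $1+(m/n)\log n$ does not affect them, because it exceeds $2$ only when $m>n/\log n$, and then $A\ge n/\log^4n$.\qed

\subsection{The noise assumption of \cite{cui}}
\label{app:noise}

Let $m\ge2$. Suppose that for every $w$ and every $m$-element set $\cV$, the variance of the gradients within $\cV$ is at most $\sigma_0^2$, that is,
\begin{equation}
\frac1{2m^2}\sum_{i,j\in\cV}\|\xi_i-\xi_j\|^2\le\sigma_0^2 .
\label{eqn:within}
\end{equation}
Assumption A2 implies this with $\sigma_0=\tau$.

Conversely, averaging Eq.~\ref{eqn:within} over $\cV$ gives $\frac1n\sum_i\|\xi_i\|^2\le2\sigma_0^2$. Now let $\cV$ consist of the $\lfloor m/2\rfloor$ indices with the largest $\|\xi_i\|$ and the $\lceil m/2\rceil$ indices with the smallest. Let $A_+$ and $A_-$ be the averages of $\|\xi_i\|^2$ over these two groups, so that $A_-\le2\sigma_0^2$. Keep only the pairs across the groups in Eq.~\ref{eqn:within}, and use $\|\xi_i-\xi_j\|^2\ge\frac12\|\xi_i\|^2-\|\xi_j\|^2$. Since $\lfloor m/2\rfloor\lceil m/2\rceil\ge2m^2/9$, we get $\frac12A_+-A_-\le\frac92\sigma_0^2$, and so $A_+\le13\sigma_0^2$. The average of $\|\xi_i\|^2$ over any $m$ indices is at most $A_+$. Hence A2 holds with $\sigma^2=\tau^2=13\sigma_0^2$.

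\end{document}
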